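# When noisy scans can replace clean ones: a sharp threshold for self-supervised reconstruction with scan-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised methods such as Robust SSDU aim to match fully supervised training using only noisy, sub-sampled scans. With unlimited data, knowing the noise distribution is generally regarded as sufficient. We determine what it costs with finite data when the noise is Gaussian but its coil covariance $\Sigma$ varies between scans according to a known law. The cost is governed by one number $\beta$, which measures how far the zeros of the Laplace transform of $\Sigma$ extend into the right half-space. If $\beta=0$, polynomially many scans suffice in high dimension to match the supervised benchmark, for any architecture. If $\beta>0$, every method needs a number of scans exponential in the signal power $R$, although supervised training remains polynomial. The optimal exponential factor is $e^{2\beta R}$ whenever $\beta$ is finite. It is attained by Signed SSDU, which combines many levels of further noise with signed weights. If $\Sigma$ takes finitely many values and none is quietest, a constant gap to the benchmark persists until the number of scans is exponential in the image size.

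## I. Introduction

Clean, fully sampled training data is often unavailable in Magnetic Resonance Imaging (MRI). Millard and Chiew [1] addressed this with Robust SSDU, which combines Self-Supervised Learning via Data Undersampling (SSDU) [2] with Noisier2Noise [3]. In their experiments it comes close to a benchmark trained on clean data. Their guarantee assumes Gaussian noise of known covariance, and it concerns a further corrupted input rather than the scan available at inference. They leave more complex system noise to future work.

Perhaps the simplest such noise is Gaussian within each scan, with an unrecorded covariance that changes between scans. For one channel this is the usual model of blind Gaussian denoising. Suppose that the law of the covariance is known exactly. The noise then has a known, nowhere vanishing characteristic function, so unlimited fully sampled noisy data determines the signal distribution [4]. We ask how many scans are needed to reach the supervised benchmark.

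We answer this for every compactly supported law of positive definite covariances. The cost is polynomial exactly when the Laplace transform of the law has no zeros in the right half-space. Otherwise the rightmost zeros determine the exponential rate. For example, with two noise levels the cost is polynomial if at least half of the scans are quiet, and exponential if the quiet scans are a nonzero minority.

The closest formula in the literature is that of Raphan and Simoncelli [5], who express the posterior mean through the logarithmic derivative of the noise characteristic function. Here that involves the Laplace transform at real arguments only, where it never vanishes. The closest finite-sample study is by Klug, Atik and Heckel [6], who quantify the cost of self-supervision when an unbiased loss is already available. Such losses are known for Gaussian and exponential-family noise [7], [8], and for blind denoisers when the noise level of each training image is supplied [9]. UNSURE [10] handles an unknown level by accepting a suboptimal estimator. The level can also be estimated from one image under assumptions such as low intrinsic dimension [11], [12]. We assume only a bound on the signal power. To our knowledge, the threshold and its exponent are new.

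### A. Notation

Matrices carry the Frobenius inner product and norm, and $\preceq$ is the positive semidefinite order. The mask $M_\Omega$ zeroes the rows outside $\Omega$, and masked data is understood to include its mask. The matrices $Z$ and $W$ have independent standard normal entries. Total variation distance is written TV.

Convolutions are taken on real symmetric $c\times c$ matrices, and functions are identified with their densities for Lebesgue measure. We write $\Sigma\nu$ for the matrix-valued measure $\Sigma\,\nu(d\Sigma)$. The constant $C$ may change between occurrences and depends only on the quantities $c,a,\nu$ of Section III-A. Subscripts indicate further dependence.

## II. Theory: background

Two known results motivate our question. Neither is needed for the proofs.

### A. Known Gaussian noise

**Result 1.** Let $Y=M_\Omega(X+N)$ and $\widetilde Y=M_{\Lambda\cap\Omega}(Y+\widetilde N)$. Here $X,\Omega,\Lambda,N,\widetilde N$ are independent, and the noises are white Gaussian with variances $\sigma^2$ and $\alpha^2\sigma^2$. Under the mask conditions of [1], a minimizer $f$ of $\mathbb E\|M_\Omega(f(\widetilde Y)-Y)\|^2$ satisfies
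$$\mathbb E[X\mid\widetilde Y]=f(\widetilde Y)+\alpha^{-2}M_{\Lambda\cap\Omega}\big(f(\widetilde Y)-\widetilde Y\big).$$

*Proof.* See Section III-B of [1]. ∎

### B. Arbitrary known noise

**Result 2.** Let $X,N,N'$ be independent and integrable, with $N'$ distributed as $N$. If $Y=X+N$ and $\widetilde Y=Y+N'$, then $\mathbb E[X\mid\widetilde Y]=2\mathbb E[Y\mid\widetilde Y]-\widetilde Y$.

*Proof.* See [3]. ∎

Thus learning to denoise the *noisier* input is an ordinary regression problem for every noise law. The remaining question is the cost of passing from $\widetilde Y$ to $Y$.

## III. Theory: proposed method

### A. Scan-dependent noise

The ground truth $X\in\mathbb R^{q\times c}$ has $q$ k-space locations and $c$ real channels, two per complex coil. Each scan draws a covariance $\Sigma\sim\nu$, where $s_-I\preceq\Sigma\preceq s_+I$ and $s_->0$. Given $\Sigma$, the rows of $N$ are independent $\mathcal N(0,\Sigma)$. We observe
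$$Y=M_\Omega(X+N),$$
where $X$, $\Omega$ and $(\Sigma,N)$ are independent. The covariance is not observed.

Fix $a\in(0,1]$. The mask always contains a center $\Omega_0$ of size $q_0\ge aq$. The other locations are partitioned into blocks $J$, sampled independently with probabilities $p_J\ge a$. This includes column-wise, Bernoulli and full sampling. All our bounds hold for each such mask law.

A prior has *power $R$* if $\|X\|^2\le Rq$ and $\|M_{\Omega_0}X\|^2\le Rq_0$ almost surely. A *network* is any measurable function with $\|f\|^2\le Rq$. Its risk is
$$\mathcal R(f)=q^{-1}\mathbb E\|f(Y)-X\|^2 .$$
The bound on $f$ is harmless, because projection onto this ball cannot increase the risk.

Let $n^*(\varepsilon,R,q,k)$ be the least $n$ with the following property. For every class $\mathcal F$ of at most $k$ networks, some method maps $n$ independent scans to a function $\hat f$ such that, under every prior of power $R$,
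$$\mathcal R(\hat f)\le\min_{f\in\mathcal F}\mathcal R(f)+\varepsilon$$
with probability at least $3/4$. The method knows $\nu$, the mask law and $\mathcal F$. It may be randomized, and $\hat f$ need not belong to $\mathcal F$. Throughout, $R\ge2$, $0<\varepsilon\le1$ and $k\ge2$.

For comparison, $CR^2\varepsilon^{-2}\log k$ *supervised* pairs always suffice, by Hoeffding's inequality.

For complex symmetric $\Theta$, define
$$L(\Theta)=\mathbb E\,e^{-\operatorname{tr}\Theta\Sigma},\qquad \beta=\sup\big(\{0\}\cup\{\lambda_{\min}(\operatorname{Re}\Theta):L(\Theta)=0\}\big). \tag{1}$$

### B. Signed SSDU

The only part of the risk that depends on $f$ and requires clean data is its correlation with $X$. We estimate this correlation for any $g$ with $\|g\|^2\le4Rq$, which includes differences of networks. Set $h=q^{-3/4}$. For an input $y$, let
$$\tilde y=y+\sqrt h\,M_\Omega W,\qquad D=h^{-1/2}g(\tilde y)^{\mathsf T}M_\Omega W .$$
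From now on, $\widetilde Y$ is this slight perturbation of $Y$. For $y=Y$, the recorrupted form of Stein's identity [7], [13] is
$$\mathbb E\langle g(\widetilde Y),M_\Omega N\rangle=\mathbb E\langle\Sigma,D\rangle . \tag{2}$$

The factor $\Sigma$ is unknown and is correlated with $D$. However, further noise of covariance $T$ changes the noise covariance to $\Sigma+T$. Weights $\kappa(T)$ with $\kappa*\nu=\Sigma\nu$ would therefore reproduce this factor on average. Such signed weights are related to the quasi-Lévy measures of [14]. When $\beta<\infty$, Appendix A constructs a matrix-valued $\kappa$, supported on $T\succeq0$, with
$$\kappa*\nu=(\Sigma\nu)*\varphi,\qquad \|\kappa_K\|_1\le(2Kq)^Ce^{\beta K}\quad(K\ge1). \tag{3}$$
Here $\varphi$ is a probability density on $\{T\succeq0:\operatorname{tr}T\le1/q\}$, and $\kappa_K=\kappa\,1\{\operatorname{tr}T\le K\}$.

The weights can grow exponentially, so truncating them is not enough. We also multiply $D$ by a gate $\chi$ that is almost always zero beyond the truncation level. We use one of two choices:
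$$\chi=1\{\|M_{\Omega_0}\tilde y\|^2\le(K-1)q_0\},\qquad K=R+cs_++2, \tag{4}$$
or, for $c=1$ and a sufficiently large constant $C_1$,
$$\chi=1\{|D|>4\|g(\tilde y)\|\sqrt{q/K}\},\qquad K=C_1/\varepsilon. \tag{5}$$

Draw $T$ with density proportional to $\|\kappa_K(T)\|$, and compute $\chi D$ at the input $Y+M_\Omega ZT^{1/2}$. The Signed SSDU statistic is
$$\widehat\Gamma(g)=\frac1q\Big[\langle g(\widetilde Y),Y\rangle+\sum_{J\subset\Omega}\frac{1-p_J}{p_J}\langle g(\widetilde Y^{-J}),M_JY\rangle-\|\kappa_K\|_1\Big\langle\frac{\kappa(T)}{\|\kappa(T)\|},\chi D\Big\rangle\Big], \tag{6}$$
where $\widetilde Y^{-J}$ has block $J$ removed from its data and mask. The middle term is a leave-one-block-out form of weighted SSDU [15]. Networks are compared using (6), as specified in Appendix B. At inference the selected function is applied directly to $Y$.

**Claim 1.** If $\beta<\infty$, there is $C$ such that, whenever $q\ge(R/\varepsilon)^C$,
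$$n^*(\varepsilon,R,q,k)\le q^C\,e^{2\beta R}\log k .$$
If $c=1$, then also $n^*(\varepsilon,R,q,k)\le q^Ce^{C/\varepsilon}\log k$.

*Proof.* See Appendices A and B. ∎

## IV. Theory: limits of self-supervision

The exponential factor is unavoidable, even for a choice between two networks.

**Claim 2.** Suppose that $\beta\in(0,\infty]$.

1. For each $\beta'\in(0,\beta)$ there is $C'$ such that, for $R\ge C'$ and $q\ge R^{C'}$,
$$n^*\big(1/(C'R),R,q,2\big)\ge e^{2\beta'R/c}.$$
2. If $\beta<\infty$, then for every $\gamma>0$ there are arbitrarily large $R$ such that, for all $q\ge e^{\gamma R}$,
$$n^*(e^{-\gamma R},R,q,2)\ge e^{2\beta R}.$$

*Proof.* See Appendices C–E. ∎

Claims 1 and 2 have three consequences.

- **The threshold.** In the regime $q\ge(R/\varepsilon)^C$, a bound polynomial in $q,R,1/\varepsilon$ and $\log k$ holds if and only if $\beta=0$.
- **The exponent.** For any number of channels, a positive exponent $2\beta$ in Claim 1 cannot be reduced, whatever the value of $C$. To see this, apply part 2 with $q=\lceil(R/\varepsilon)^C\rceil$ and sufficiently small $\gamma$.
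- **The rate.** Let $c=1$ and $0<\beta<\infty$. Since $n^*$ increases with $R$, for $\min(R,1/\varepsilon)\ge C$ and $q\ge(R/\varepsilon)^C$ we have
$$e^{\min(R,1/\varepsilon)/C}\le n^*(\varepsilon,R,q,2)\le q^Ce^{C\min(R,1/\varepsilon)}.$$
The optimal excess risk is therefore of order $1/\log n$ when $q\ge R^C$ and $\log q\ll\log n\ll R$.

With several channels, the cost can be exponential in the image size at fixed power and accuracy. Call a covariance in the support of $\nu$ *quietest* if it is $\preceq$ every other one.

**Claim 3.** Let $\nu$ have finite support. If there is a quietest covariance, then $\beta<\infty$, so Claim 1 applies. If there is none, then for all $R\ge cs_++2$ and $q\ge C$,
$$n^*(1/C,R,q,2)\ge e^{q/C}.$$

*Proof.* See Appendix F. ∎

The hard priors exploit the symmetry behind Noisier2Noise. The signal contains Gaussian texture of covariance $B$, so the law of a scan depends on $B$ and $\Sigma$ only through $B+\Sigma$. A zero of $L$ lets us perturb the law of $B$ while leaving the law of $B+\Sigma$ unchanged, except at its quiet and loud ends. The change at the quiet end is exponentially small. To hide the loud end, we tie the sign of the perturbation to a feature that is visible only in sufficiently quiet scans. The two resulting priors produce almost the same data but require different amounts of denoising.

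## V. Results for specific noise laws

**Fixed covariance.** Here $\beta=0$. In the noise model of [1], Claim 1 gives a polynomial guarantee against the benchmark that receives $Y$ itself.

**Two noise levels.** Let $c=1$, with variance $s$ with probability $w\in(0,1)$ and variance $s+\Delta$ otherwise. Put $\rho=(1-w)/w$. The zeros of $L$ have real part $\Delta^{-1}\log\rho$. The cost is polynomial for $w\ge1/2$ and has exponential factor $\rho^{2R/\Delta}$ for $w<1/2$. Before smoothing by $\varphi$, the weights are
$$s\,\delta_0+\Delta\sum_{j\ge1}(-1)^{j-1}\rho^j\delta_{j\Delta}.$$
A related threshold at $1/2$, between two polynomial rates, occurs in lossy population recovery [16].

**A range of noise levels.** Let $c=1$, and let the variance have a positive $C^1$ density $p$ on $[s_-,s_+]$. Then
$$zL(z)=p(s_-)e^{-zs_-}-p(s_+)e^{-zs_+}+\int_{s_-}^{s_+} p'(t)e^{-zt}\,dt .$$
If $p'\le0$, the first term strictly dominates the others together for $\operatorname{Re}z>0$, so $\beta=0$. This covers the common simulation in which the standard deviation is uniform.

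If $p'>0$, the second term strictly dominates for $\operatorname{Re}z\le0$, $z\neq0$, and the first dominates for large $\operatorname{Re}z$. A zero exists by Hadamard's factorization theorem, since $\nu$ is not a point mass. Hence $0<\beta<\infty$.

**Small fluctuations between coils.** Let $c\ge2$, and let $\Sigma$ be uniform on a small ball about $\Sigma_0$. Then $L(\Theta)=e^{-\operatorname{tr}\Theta\Sigma_0}F(\operatorname{tr}\Theta^2)$, where $F$ is an entire function of Bessel type with a negative zero $-r^2$. For any $x$, choose a real symmetric traceless $H$ with $\|H\|^2=cx^2+r^2$. Then $L(xI+iH)=0$. Thus $\beta=\infty$, however small the ball is.

## VI. Discussion and conclusions

Knowing the noise distribution can be exponentially less useful than knowing the noise covariance of each training scan. If the covariance is recorded, for example from a pre-scan, the last term of (6) can be replaced by $\langle\Sigma,D\rangle$ at the input $Y$. The proof of Claim 1 then gives a polynomial bound for every $\nu$. Without this record, when $\beta>0$, no loss or correction at inference can close the gap for all priors with polynomially many scans.

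The results are statistical and worst-case. The hard priors contain texture that resembles noise, and their optimal networks need not be small. We do not claim that clinical data behaves this way, and we have not tested Signed SSDU experimentally. The power of $q$ is not optimized, and the selection procedure is not claimed to be computationally efficient. For $c>1$, the exact exponent is shown necessary along a sequence of powers and at accuracy $e^{-\gamma R}$. The exact growth for continuous laws with $\beta=\infty$ remains open.

## VII. Appendices

We use the following standard facts. Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**(F1)** We have $\mathrm{TV}\le\mathsf H$, and $\mathsf H^2$ is subadditive over products. Also,
$$\|\mathbb E_PF-\mathbb E_QF\|\le\mathsf H(P,Q)\big((\mathbb E_P\|F\|^2)^{1/2}+(\mathbb E_Q\|F\|^2)^{1/2}\big).$$
For at most $q$ independent Gaussian rows, increasing the covariance $T\succeq s_-I$ by $\Xi\succeq0$ gives $\mathsf H\le C\sqrt q\operatorname{tr}\Xi$. This follows from $\mathsf H^2\le\mathrm{KL}$.

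**(F2)** For $0<r\le1$, $\mathbb P(|\chi_d^2-d|\ge rd)\le2e^{-dr^2/8}$. If $V$ has $d$ independent $\mathcal N(0,T)$ rows with $\|T\|\le CK$ and $K\ge1$, then [17]
$$\mathbb P\big(|\|V\|^2-d\operatorname{tr}T|>d/4\big)\le2e^{-d/(CK^2)}.$$

### A. Construction of the weights

Suppose that $\beta<\infty$. Then $L$ has a holomorphic logarithm on the convex tube $\mathcal T=\{\operatorname{Re}\Theta\succ\beta I\}$. Let $\bar c=c(c+1)/2$. Fix a smooth probability density $\varphi_1$ supported in $\{T\succeq0:\operatorname{tr}T\le1\}$, and set $\varphi_\eta(T)=\eta^{-\bar c}\varphi_1(T/\eta)$. Write $\hat\varphi_\eta$ for its Laplace transform. The next argument is in the spirit of the theory of hyperbolic convolution equations [18].

**Lemma 1.** Let $P$ be a real polynomial in the derivatives of $\log L$ of order at least one, and let $0<\eta\le1$. There is a real $C^1$ function $w$, supported on $T\succeq0$, whose Laplace transform on $\mathcal T$ is $P\hat\varphi_\eta$. For every $0<x\le1$,
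$$|w(T)|+\|\nabla w(T)\|\le C_P(x\eta)^{-C_P}e^{(\beta+x)\operatorname{tr}T}.$$

*Proof.* The function $u=-\log|L|$ is nonnegative on $\mathcal T$ and harmonic on complex lines. Let $\Theta=A+iH$ with $A\succeq(\beta+x)I$, and put $\rho=2\|H\|$.

Apply Harnack's inequality first to $z\mapsto u(\Theta+zI)$ on $\operatorname{Re}z>-x$, and then to $z\mapsto u(A+\rho I+zH)$ on $|z|<2$. This gives
$$u(\Theta)\le(1+\rho/x)\,u(\Theta+\rho I)\le3(1+\rho/x)\,u(A+\rho I)\le C(1+\|\Theta\|)^2/x,$$
because $u(A+\rho I)\le s_+\operatorname{tr}(A+\rho I)$.

Use this bound, with $x/2$ in place of $x$, on the ball of radius $x/2$ about $\Theta$. The Borel–Carathéodory and Cauchy inequalities then yield
$$|P(\Theta)|\le C_P\big((1+\|\Theta\|)/x\big)^{C_P}.$$
Integration by parts gives $|\hat\varphi_\eta(\Theta)|\le C_j\eta^{-j}(1+\|\Theta\|)^{-j}$ for every $j$ and $\operatorname{Re}\Theta\succeq0$. We may therefore define
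$$w(T)=(2\pi)^{-\bar c}\int(P\hat\varphi_\eta)(A+iH)\,e^{\operatorname{tr}(A+iH)T}\,dH .$$
This is real by conjugate symmetry, and is independent of $A\succ\beta I$ by Cauchy's theorem. Uniformly over $A\succeq(\beta+x)I$,
$$|w(T)|+\|\nabla w(T)\|\le C_P(x\eta)^{-C_P}e^{\operatorname{tr}AT}.$$
Taking $A=(\beta+x)I$ proves the stated bound. If $v^{\mathsf T}Tv<0$ for some $v$, take $A=(\beta+1)I+tvv^{\mathsf T}$ and let $t\to\infty$ to obtain $w(T)=0$. Fourier inversion identifies the Laplace transform. ∎

Define $\kappa$ by applying Lemma 1 to the entries of $-\nabla L/L$, with $\eta=1/q$. Both $\kappa*\nu$ and $(\Sigma\nu)*\varphi_\eta$ have transform $-\hat\varphi_\eta\nabla L$, so they are equal. Taking $x=1/K$ and integrating the bound over $\{T\succeq0:\operatorname{tr}T\le K\}$ completes the proof of (3).

### B. Proof of Claim 1

In both (4) and (5) we have $cs_++1\le K\le CR/\varepsilon$. We take $q$ to be at least a sufficiently large power of $R/\varepsilon$.

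*Step 1: Gaussian calculations.* For $T\succeq s_-I$, let $\mathbb E_T$ and $\mathbb P_T$ refer to the input $y=M_\Omega(X+ZT^{1/2})$. Condition on $X$ and $\Omega$, and put $V=\tilde y-M_\Omega X$. Gaussian regression gives
$$M_\Omega W=\sqrt h\,V(T+hI)^{-1}+W',$$
where $W'$ is independent of $V$ and has independent centered Gaussian rows of covariance $\preceq I$. Therefore
$$D=g(\tilde y)^{\mathsf T}V(T+hI)^{-1}+h^{-1/2}g(\tilde y)^{\mathsf T}W', \tag{7}$$
and
$$\mathbb E_T\|D\|^2\le CRq(q+1/h)\le CRq^2. \tag{8}$$
For $T=\Sigma$, the conditional mean of $M_\Omega N$ given $V$ is $V(\Sigma+hI)^{-1}\Sigma$. Together with (7), this proves (2).

*Step 2: the bias.* Let $\Gamma(g)=q^{-1}\mathbb E\langle g(\widetilde Y),X\rangle$. Decompose
$$X=Y+M_{\Omega^c}X-M_\Omega N .$$
The law of $\Omega\setminus J$ given $J\subset\Omega$ is the law of $\Omega$ given $J\not\subset\Omega$. Moreover, $M_JN$ has mean zero given $\Sigma$, $X$, $\Omega$ and the other rows. Hence the sum in (6) has mean $\mathbb E\langle g(\widetilde Y),M_{\Omega^c}X\rangle$.

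Put $\Phi(T)=q^{-1}\mathbb E_T[\chi D]$. The term subtracted in (6), including the factor $1/q$, has mean
$$\int\langle(\kappa_K*\nu)(T),\Phi(T)\rangle\,dT .$$
On $\{\operatorname{tr}T\le K\}$ we have $\kappa_K*\nu=(\Sigma\nu)*\varphi$, and the latter has no mass elsewhere. This region contributes $\mathbb E\langle\Sigma,\Phi(\Sigma+\Xi)\rangle$, where $\Xi\sim\varphi$. By (F1) and (8), removing $\Xi$ costs at most $C\sqrt{R/q}$.

The rest of $\kappa_K*\nu$ has mass at most $\|\kappa_K\|_1$. It is supported on matrices $T\succeq s_-I$ with $K<\operatorname{tr}T\le K+cs_+$. Let $\pi$ be the supremum of $\mathbb P_T(\chi=1)$ over these matrices. By (2), (8) and Cauchy–Schwarz,
$$|\mathbb E\widehat\Gamma(g)-\Gamma(g)|\le C\sqrt{R/q}+C\|\kappa_K\|_1\sqrt{R\pi}+\frac Cq\int\mathbb E_\Sigma\|(1-\chi)D\|\,\nu(d\Sigma). \tag{9}$$

*Step 3: the gates.* Consider (4). By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. Thus (F2) gives $\pi\le2e^{-q/(CK^2)}$.

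At $T=\Sigma$ and given $X$, the variable $\|M_{\Omega_0}\tilde y\|^2$ has mean at most $(K-3/2)q_0$ and variance at most $CRq_0$. Hence $\mathbb P_\Sigma(\chi=0)\le CR/q$. By (8), the last term of (9) is at most $CR/\sqrt q$.

Now consider (5), where $c=1$. By (7),
$$|D|\le\|g(\tilde y)\|\Big(\frac{\|V\|}{T+h}+\frac{|\xi|}{\sqrt h}\Big),$$
where $\xi$ is conditionally centered Gaussian with variance at most one. For $T>K$, each term in parentheses is at most $2\sqrt{q/K}$ outside an event of small probability, giving
$$\pi\le2e^{-q/8}+2e^{-2q^{1/4}/K}.$$
By the definition of this gate, the last term of (9) is at most $C|g|_2/\sqrt K$, where $|g|_2^2=q^{-1}\mathbb E\|g(\widetilde Y)\|^2$.

For either gate, (3) shows that the middle term of (9) is at most $q^{-1/2}$. Choosing $C_1$ large and applying the arithmetic–geometric mean inequality, we obtain in both cases
$$|\mathbb E\widehat\Gamma(g)-\Gamma(g)|\le\varepsilon+|g|_2^2/8 . \tag{10}$$
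Also, (3), (8) and Cauchy–Schwarz give $\mathbb E\widehat\Gamma(g)^2\le q^Ce^{2\beta K}$.

*Step 4: selecting a network.* Let $\widetilde{\mathcal R}$ be the risk with input $\widetilde Y$. By (F1), $|\widetilde{\mathcal R}(f)-\mathcal R(f)|\le CRq^{-1/4}\le\varepsilon$ for every network.

Let $f^*$ minimize $\widetilde{\mathcal R}$ over the convex hull of $\mathcal F$. On this hull, convexity gives
$$e(f):=\widetilde{\mathcal R}(f)-\widetilde{\mathcal R}(f^*)\ge|f-f^*|_2^2 .$$
Let $\mathcal G$ consist of the averages of $m=\lceil R/\varepsilon\rceil$ members of $\mathcal F$, with repetition. Following Maurey's argument, sample these members independently using the weights of $f^*$. The expected value of $e$ is at most $R/m$, so some $f^\circ\in\mathcal G$ has $e(f^\circ)\le\varepsilon$.

For $f,f'\in\mathcal G$, let $\Delta(f,f')$ be a median-of-means estimate of the mean of
$$q^{-1}\big(\|f(\widetilde Y)\|^2-\|f'(\widetilde Y)\|^2\big)-2\widehat\Gamma(f-f').$$
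For a variable of variance $v$, median-of-means attains error $\varepsilon$ with failure probability $\alpha$ from $C(1+v/\varepsilon^2)\log(1/\alpha)$ samples [19]. Since $|\mathcal G|\le k^m$, a total of $q^Ce^{2\beta K}\log k$ scans makes all these estimates $\varepsilon$-accurate with probability at least $3/4$.

On this event, (10) and $|f-f'|_2^2\le2e(f)+2e(f')$ give
$$|\Delta(f,f')-e(f)+e(f')|\le3\varepsilon+\tfrac12\big(e(f)+e(f')\big).$$
Choose $\hat f\in\mathcal G$ to minimize $\max_{f'}\Delta(f,f')$. Then
$$\tfrac12e(\hat f)-\tfrac92\varepsilon\le\Delta(\hat f,f^\circ)\le\max_{f'}\Delta(f^\circ,f')\le\tfrac92\varepsilon .$$
Hence $\mathcal R(\hat f)\le\min_{\mathcal F}\mathcal R+20\varepsilon$. Rescaling $\varepsilon$ and substituting the two values of $K$ proves the claim. ∎

### C. A feature visible only in quiet scans

The construction combines wiretap coding [20] with the sharing of one bit among several directions.

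**Lemma 2.** Let $K\ge2$, $s_-I\preceq A\preceq KI$ and $\ell\ge1$. There are $m\le K^C\ell$, random matrices $U_\pm\in\mathbb R^{m\times c}$ with $\|U_\pm\|^2\le4Km$, and a decoder $\hat s$ with values $\pm1$, such that for every $T\succeq s_-I$:

1. If $T\preceq A$, then $\hat s(U_S+ZT^{1/2})=S$ with probability at least $1-e^{-\ell}$, for each sign $S$.
2. If $T\not\preceq(1+1/K)A$, the laws of $U_\pm+ZT^{1/2}$ are within TV distance $e^{-\ell}$.

*Proof.* We first treat one channel. Let $u\sim\mathcal N(0,I_{m_0})$, and let $y$ be $u$ plus white noise of variance $\tau$. The information density is
$$i=m_0\iota(\tau)+\frac{\|y\|^2}{2(1+\tau)}-\frac{\|y-u\|^2}{2\tau},\qquad \iota(\tau)=\tfrac12\log(1+1/\tau).$$
By (F2), $\mathbb P(|i-m_0\iota(\tau)|\ge m_0r)\le4e^{-m_0r^2/8}$ for $r\le1$.

We use two standard bounds for a codebook of $n$ independent copies of $u$, with a uniformly chosen word transmitted. They hold for every real $t$.

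- The expected error of maximum-likelihood decoding is at most $\mathbb P(i\le t)+ne^{-t}$ [21].
- The expected TV distance between the output law and the law of $y$ is at most $\mathbb P(i>t)+\frac12\sqrt{e^t/n}$ [22].

Put $r=1/(64K)$ and $\tau_1=1+1/(2K)$, so that $\iota(1)-\iota(\tau_1)\ge4r$. Draw two codebooks, one for each sign, of $\lceil e^{m_0(\iota(1)-2r)}\rceil$ words each. Apply the first bound to their union, with $\tau=1$ and $t=m_0(\iota(1)-r)$. Apply the second to each codebook, with $\tau=\tau_1$ and $t=m_0(\iota(\tau_1)+r)$.

These three expected errors are at most $Ce^{-m_0r^2/8}$. So is the expected fraction of words with squared norm above $4m_0$. Fix codebooks for which the sum of the four quantities obeys such a bound, and transmit zero in place of any overlong word.

Nearest-neighbor decoding can only improve as the variance decreases, because each Voronoi cell is convex and contains its word. TV distance can only decrease as the variance increases. We therefore have two laws, and $\zeta=Ce^{-m_0r^2/8}$, with sign error at most $\zeta$ for $\tau\le1$ and output TV distance at most $\zeta$ for $\tau\ge\tau_1$.

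For general $c$, choose a $\rho$-net $v_1,\dots,v_p$ of the unit sphere, with $\rho^2=s_-/(6K^2)$ and $p\le K^C$. Draw signs $S_1,\dots,S_p$ uniformly subject to $\prod_jS_j=S$. Given these, draw $u_j$ independently from the one-channel law of sign $S_j$. Form $U_S$ by stacking the blocks $u_jv_j^{\mathsf T}A^{1/2}$.

After right multiplication by $A^{-1/2}$, the noise covariance is $T'=A^{-1/2}TA^{-1/2}\succeq(s_-/K)I$.

If $T\preceq A$, projecting block $j$ onto $v_j$ gives $u_j$ plus noise of variance at most one. We decode every sign and take the product, with error at most $p\zeta$.

If $\lambda_{\max}(T')>1+1/K$, choose $v_j$ within $\rho$ of a top eigenvector. Then
$$v_j^{\mathsf T}T'^{-1}v_j\le\frac1{1+1/K}+\frac{\rho^2K}{s_-}\le\frac1{\tau_1}.$$
A sufficient statistic for block $j$ is $u_j$ plus white noise of variance $(v_j^{\mathsf T}T'^{-1}v_j)^{-1}\ge\tau_1$. Flipping $S_j$ exchanges the two values of $S$ and changes the output law by at most $\zeta$.

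Finally, choose $m_0\le K^C\ell$ so that $p\zeta\le e^{-\ell}$, and set $m=pm_0$. ∎

### D. From cancellation to a lower bound

**Lemma 3.** There is a constant $C_0$ with the following property. Let $K\ge C_0$, $2\le R\le K^2$ and $s_-I\preceq A\preceq KI$. Let $b$ be a signed measure of total mass $\|b\|_1\le1$, and let $\mu$ be a probability measure, both supported on
$$\{0\preceq B\preceq KI:\operatorname{tr}B\le R-1\}.$$
Suppose that, for some $\delta\ge0$,
$$|\nu*b|\le\delta\,\nu*\mu\quad\text{on }\{T\preceq(1+1/K)A\}. \tag{11}$$
Let $\psi$ be a 1-Lipschitz function with symmetric matrix values and $\|\psi\|\le1$, vanishing outside $\{T\preceq A\}$. Set
$$G=\Big|\int\langle\psi(T),((\Sigma\nu)*b)(dT)\rangle\Big| .$$
If $\ell\ge1$, $\delta+e^{-\ell}\le GK^{-C_0}$ and $q\ge K^{C_0}(\ell+G^{-2})$, then
$$n^*\big(G^2/(C_0K),R,q,2\big)\ge\tfrac1{16}\min\{\delta^{-2},e^\ell\}.$$

*Proof.* *Step 1: two priors.* Define the probability measure $\rho=|b|/2+(1-\|b\|_1/2)\mu$. For $\theta=\pm1$, draw $(B,S)$, with $S=\pm1$, from the joint law
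$$\tfrac12\big(\rho+\theta Sb/2\big)(dB).$$
Let $X$ be $ZB^{1/2}$ with the matrix $U_S$ of Lemma 2 added to $m$ rows of the center.

For large $C_0$ we have $m\le q_0/2$ and $q\ge CKRm$. By (F2), $X$ then satisfies both power constraints except with probability $e^{-\ell}$. Replacing $X$ by zero on this exceptional event gives two priors of power $R$. We calculate before this replacement and account for it separately.

*Step 2: the scans are nearly indistinguishable.* Put $T=B+\Sigma$. Given $(B,\Sigma,S)$, the law of $Y$ depends only on $(T,S)$. The pair $(T,S)$ has law $\frac12(\nu*\rho+\theta S\,\nu*b/2)$.

Call $T$ hidden if $T\not\preceq(1+1/K)A$. Using $U_+$ in place of $U_-$ whenever $T$ is hidden changes the law of a scan by at most $e^{-\ell}$. After this change, $Y$ is generated from $(T,S\,1\{T\text{ not hidden}\})$ by a rule independent of $\theta$. Since $\rho\ge\mu/2$, condition (11) shows that the two laws of this pair satisfy
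$$\mathsf H^2\le\frac12\int_{\text{not hidden}}\Big(\frac{d(\nu*b)}{d(\nu*\rho)}\Big)^2d(\nu*\rho)\le\delta^2 .$$
Under the two priors of power $R$, the laws of $n$ scans therefore satisfy
$$\mathrm{TV}\le\delta\sqrt n+4ne^{-\ell}. \tag{12}$$

*Step 3: the optimal networks differ.* Let $Y_*$ consist of the remaining $d\ge aq/2$ rows of the center, and put $\widehat T=Y_*^{\mathsf T}Y_*/d$. Define $g(Y)=\hat s\,Y_*\psi(\widehat T)$ on these rows and zero elsewhere, where $\hat s$ is computed from the $m$ feature rows. Wherever $g\ne0$ we have $\widehat T\preceq KI$, so $\|g\|^2\le dK$ and $\|Y_*\|^2\le cdK$.

Given $(B,\Sigma,S)$, the variables $\hat s$ and $Y_*$ are independent. The conditional mean of the noise in $Y_*$ is $Y_*T^{-1}\Sigma$, and $\mathbb E\|\widehat T-T\|\le CK/\sqrt d$. Thus
$$\begin{aligned}\mathbb E[\langle g,N\rangle\mid B,\Sigma,S]&=d\,\mathbb E[\hat s]\;\mathbb E\operatorname{tr}\big(\psi(\widehat T)\widehat TT^{-1}\Sigma\big)\\&=d\big(S\langle\psi(T),\Sigma\rangle+O(e^{-\ell}+K/\sqrt d)\big).\end{aligned}$$
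The second line uses the Lipschitz property of $\psi$ and the fact that $\hat s$ is reliable whenever $\psi(T)\ne0$.

The replacement in Step 1 occurs on an event independent of $N$, so it changes $\mathbb E\langle g,N\rangle$ by at most $Cq\sqrt Ke^{-\ell}$. Averaging over $(B,\Sigma,S)$ therefore gives, for the priors of power $R$,
$$|\mathbb E_+\langle g,N\rangle-\mathbb E_-\langle g,N\rangle|\ge dG-CK(qe^{-\ell}+\sqrt q). \tag{13}$$

Let $f_\theta=\mathbb E_\theta[X\mid Y]$ and $\mathcal F=\{f_+,f_-\}$. Suppose that a function $f$ has excess risk at most $\varepsilon$ under both priors. After projection we may assume that $f$ is a network. Then $\mathbb E_\theta\|f-f_\theta\|^2\le\varepsilon q$. Since $\mathbb E_\theta\langle g,N\rangle=\mathbb E_\theta\langle g,Y-f_\theta\rangle$,
$$|\mathbb E_\theta\langle g,N\rangle-\mathbb E_\theta\langle g,Y-f\rangle|\le q\sqrt{K\varepsilon}.$$

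The function $\langle g,Y-f\rangle$ is bounded by $CK^2q$. By (12) with $n=1$, its two expectations differ by at most $CK^2q(\delta+e^{-\ell})$. Comparison with (13) gives
$$G\le C\sqrt{K\varepsilon}+CK^2(\delta+e^{-\ell}+q^{-1/2}).$$
For $\varepsilon=G^2/(C_0K)$ and large $C_0$, this contradicts the hypotheses.

A successful training method therefore distinguishes the priors with both error probabilities at most $1/4$. The right side of (12) must be at least $1/2$, which proves the lemma. ∎

### E. Proof of Claim 2

*Part 1.* Choose a zero $\Theta$ of $L$ with $\operatorname{Re}\Theta\succeq\beta''I$ and $\beta''>\beta'$. Let $j\ge1$ be its order of vanishing, which is finite because $L(0)=1$. Then $\mathbb E[P(\Sigma)e^{-\operatorname{tr}\Theta\Sigma}]=0$ for every polynomial $P$ of degree below $j$. Also, some monomial $P$ of degree $j-1$ satisfies
$$Q:=\mathbb E[\Sigma P(-\Sigma)e^{-\operatorname{tr}\Theta\Sigma}]\ne0 .$$
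Fix this monomial. Put $K=(R-1)/c$ and $w(B)=P(B-KI)e^{\operatorname{tr}\Theta(B-KI)}$. Expanding the monomial gives, for every symmetric $T$,
$$\mathbb E\,w(T-\Sigma)=0,\qquad\mathbb E[\Sigma\,w(T-\Sigma)]=e^{\operatorname{tr}\Theta(T-KI)}Q. \tag{14}$$

Let $b$ have density $\operatorname{Re}(\omega w)\,1\{0\preceq B\preceq KI\}$, where $\omega\in\mathbb C$. The integral of $|w|$ over $B\preceq KI$ is finite and independent of $K$. We can thus choose $\omega$, independently of $K$, so that $\|b\|_1\le1$ and
$$Q_0:=\operatorname{Re}(\omega e^{-3\operatorname{tr}\Theta}Q)\ne0 .$$

Take $A=(K-2)I$, so that $(1+1/K)A\preceq KI$. For $s_+I\preceq T\preceq KI$, the restriction of $b$ has no effect on (14), and $\nu*b=0$. At any other $T\preceq KI$, only matrices $B$ with $\lambda_{\min}(B)<s_+$ contribute. Hence (11) holds when $\delta\mu$ is the restriction of $|b|$ to these matrices. They satisfy $\operatorname{tr}(KI-B)\ge K-s_+$, so
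$$\delta\le K^{C_\Theta}e^{-\beta''K}.$$

Set
$$\psi(T)=\frac{Q_0}{\|Q_0\|}\big(r-\|T-(K-3)I\|\big)_+ .$$
For a sufficiently small fixed $r\le1$, equation (14) shows that $G$ is a positive constant independent of large $K$. Apply Lemma 3 with $\ell=2\beta''K$. For $R\ge C'$ and $q\ge R^{C'}$, it gives
$$n^*(1/(C'R),R,q,2)\ge K^{-C_\Theta}e^{2\beta''K}\ge e^{2\beta'R/c}.$$

*Part 2.* Fix a small $\gamma>0$, and choose a zero $\Theta$ with $\operatorname{Re}\Theta\succ(\beta-\gamma)I$. The function $z\mapsto L(\Theta+zI)$ is nonzero for $\operatorname{Re}z\ge\gamma$. Its zero at $z=0$ therefore has finite order $j\ge1$. Let $\partial$ denote differentiation in the direction $I$, and choose $\eta$ small enough that $\hat\varphi_\eta(\Theta)\ne0$.

The ratio $\partial^jL/L$ is a polynomial in derivatives of $\log L$. Lemma 1 supplies a function $w$ with transform $\hat\varphi_\eta\,\partial^jL/L$ and
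$$|w(T)|+\|\nabla w(T)\|\le C_\gamma e^{(\beta+\gamma)\operatorname{tr}T}. \tag{15}$$
Comparing transforms gives $\nu*w=((-\operatorname{tr}\Sigma)^j\nu)*\varphi_\eta$. In particular,
$$|\nu*w|\le C_\gamma\,\nu*\varphi_\eta. \tag{16}$$

The function $F=((\operatorname{tr}\Sigma)\nu)*w$ is supported on $T\succeq s_-I$ and also obeys a bound of the form (15). Its transform on $\mathcal T$ is
$$-\hat\varphi_\eta\,\partial L\,\partial^jL/L .$$
Along the line $\Theta+zI$, this expression has a simple pole at $z=0$. Suppose that $|F(T)|\le e^{(\beta-\gamma)\operatorname{tr}T}$ for all $T$ of sufficiently large trace. The transform of $F$ would then be holomorphic on a right half-plane of this line containing $z=0$, a contradiction. Hence there are matrices $T_0$ of arbitrarily large trace with
$$|F(T_0)|\ge e^{(\beta-\gamma)\operatorname{tr}T_0}.$$

For such a matrix, set $A=T_0+I$, $K=\operatorname{tr}A+1$ and $R=K+1$. Let $b$ have density
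$$e^{-(\beta+2\gamma)K}\,w(B)\,1\{\operatorname{tr}B\le K\}.$$
By (15), $\|b\|_1\le1$ for large $K$. Every $T\preceq(1+1/K)A$ has trace at most $K$, so the truncation does not affect either convolution there. By (16), condition (11) holds with $\mu=\varphi_\eta$ and $\delta=C_\gamma e^{-(\beta+2\gamma)K}$.

Take $r=e^{-3\gamma K}$ and $\psi(T)=c^{-1/2}(r-\|T-T_0\|)_+I$. For large $K$, the gradient bound shows that $|F-F(T_0)|\le|F(T_0)|/2$ on this ball. Consequently,
$$G\ge C^{-1}r^{\bar c+1}e^{-(\beta+2\gamma)K}|F(T_0)|\ge e^{-C\gamma K}$$
for large $K$, where $C$ does not depend on $\gamma$.

For sufficiently small $\gamma$, Lemma 3 applies with $\ell=3\beta K$. It gives $n^*(e^{-C\gamma R},R,q,2)\ge e^{2\beta R}$ for all $q\ge e^{C\gamma R}$, once $K$ is large. Since $\gamma$ can be arbitrarily small, part 2 follows. ∎

### F. Proof of Claim 3

Write $\nu=\sum_jw_j\delta_{\Sigma_j}$, with distinct atoms and positive weights. If $\Sigma_1$ is quietest and $\operatorname{Re}\Theta\succeq xI$, then
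$$|e^{\operatorname{tr}\Theta\Sigma_1}L(\Theta)|\ge w_1-\sum_{j\ne1}w_je^{-x\operatorname{tr}(\Sigma_j-\Sigma_1)}.$$
This is positive for large $x$, so $\beta<\infty$.

If no atom is quietest, the support has two distinct minimal elements $\Sigma_1,\Sigma_2$. Set
$$b=w_2\delta_{\Sigma_2}-w_1\delta_{\Sigma_1},\qquad T_0=\Sigma_1+\Sigma_2 .$$
At $T_0$, the measure $\nu*b$ has mass zero, whereas $(\Sigma\nu)*b$ has mass $w_1w_2(\Sigma_1-\Sigma_2)$. By minimality, no other atom of either convolution is $\preceq T_0$. For a sufficiently large constant $K$, none is $\preceq(1+1/K)^2T_0$ either.

Thus (11) holds with $A=(1+1/K)T_0$, $\mu=\delta_0$ and $\delta=0$. Take
$$\psi(T)=\frac{\Sigma_1-\Sigma_2}{\|\Sigma_1-\Sigma_2\|}\big(s_-/K-\|T-T_0\|\big)_+ .$$
This vanishes outside $\{T\preceq A\}$, and $G$ is a positive constant. Lemma 3, with $R=cs_++2$ and $\ell=q/C$, gives the required bound. Monotonicity in $R$ completes the proof. ∎
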